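# How Many Polynomial Features Does a Graph Neural Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny et al. (2023) extend the PPGN++ architecture to all equivariant graph polynomials of degree $d$ by precomputing the polynomials it cannot contract. They suggest shortening this list of features with a generating set. We determine how short it can be made, even with arbitrary continuous equivariant features. On large weighted graphs, the optimum for edge-valued polynomials is exactly the number of irreducible two-rooted multigraphs with at most $d$ edges, which is $(\Theta(d/\log^2 d))^d$. The analogous count is exact on simple graphs for models shared across graph sizes. For invariant polynomials, one feature suffices in every degree. For universal approximation on weighted graphs with $n$ nodes, the optimal numbers of features for graph, node and edge tasks are $1$, $\Theta(n)$ and $\Theta(n^2)$. The quadratic bound is reached at degree $(2+o(1))\ln n/\ln\ln n$, and the constant $2$ is sharp.

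## 1 Introduction

A standard way to strengthen a graph neural network (GNN) is to compute structural features in advance and append them to its input. Puny et al. (2023) turned this into a systematic procedure. They list a basis of the equivariant graph polynomials of degree at most $d$, test which elements their network can compute, and supply the others as features.

The list grows quickly. For PPGN++ on simple graphs it has $1$, $11$ and $72$ entries in degrees $5$, $6$ and $7$, and each entry occupies an $n\times n$ channel. Their first proposed direction for future work is to replace the list by a generating set. One could hope to save much more. A feature may mix many polynomials, have higher degree, or not be a polynomial at all, and the network may decode it nonlinearly.

We find the limits of all such savings. As Table 1 shows, they depend on the kind of output.

| Output | Degree $d$, large $n$ | $n$ nodes, all degrees |
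|---|---|---|
| Graph | $1$ | $1$ |
| Node | $(\Theta(d/\log^2 d))^d$ | $\Theta(n)$ |
| Edge | exactly $r(d)=(\Theta(d/\log^2 d))^d$ | $\Theta(n^2)$ |

*Table 1: Optimal numbers of features for PPGN++ on weighted graphs, for large $d$ and $n$.*

Our first contribution is an exact lower bound. We identify a generating set of size $r(d)$ and prove that any $r(d)-1$ continuous equivariant features fail, whatever the depth and width of the network.

Our second contribution shows that the size of a generating set is not in itself an obstruction. For graph-level outputs, the whole list can be replaced by the gradient of one generic invariant function.

Our third contribution gives tight bounds in terms of the number of nodes. In particular, edge-level expressiveness at a sublogarithmic degree already requires an input tensor with $\Theta(n^4)$ entries.

## 2 Polynomial Features

A weighted graph is a matrix $X\in\mathbb R^{n^2}$, with node values on the diagonal. Permutations act by $(g\cdot X)_{ij}=X_{g^{-1}(i),g^{-1}(j)}$. We write $I$ for the identity, $J$ for the all-ones matrix, $\circ$ for the entrywise product and $\|\cdot\|$ for the Frobenius norm.

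A *pattern* $H=(V,E,(a,b))$ is a directed multigraph, possibly with loops, with two roots. We speak of vertices of patterns and nodes of inputs. A pattern defines the polynomial

$$P_H(X)_{ij}=\sum_{\substack{\varphi:V\to[n]\\ \varphi(a)=i,\ \varphi(b)=j}}\ \prod_{(u,v)\in E}X_{\varphi(u)\varphi(v)}$$

of degree $|E|$. It is *node-valued* if $a=b$. Omitting the roots gives an invariant polynomial $p_H$. By Theorem 2.1 of Puny et al. (2023), the $P_H$ with at most $d$ edges and no isolated non-root vertex span the equivariant polynomials of degree at most $d$.

### 2.1 Networks with precomputed features

A *feature* is any continuous equivariant map $\Phi:\mathbb R^{n^2}\to\mathbb R^{n^2}$. It may depend on $n$ and $d$. A *network* starts from the channels $X,\Phi_1(X),\dots,\Phi_m(X)$ and appends finitely many new ones, using three operations:

- an entrywise multilayer perceptron (MLP), with separate weights on and off the diagonal;
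- transposition of a channel;
- matrix multiplication of two channels.

A PPGN++ layer is composed of these operations and can approximate each of them, so the two descriptions have the same approximation power. The output is one channel (edge level), its diagonal (node level), or the sum of its entries (graph level).

**Definition 2.1.** Let $m_{\rm edge}(n,d)$ be the least $m$ for which some choice of $m$ features lets networks approximate every $P_H$ of degree at most $d$, uniformly on every compact subset of $\mathbb R^{n^2}$. Define $m_{\rm node}$ and $m_{\rm graph}$ in the same way for node-valued and invariant polynomials.

Clearly $m_{\rm graph}\le m_{\rm node}\le m_{\rm edge}$. Since polynomials are dense, $d=\infty$ corresponds to universal approximation.

### 2.2 Irreducible patterns: an optimal generating set

Paths and connectivity always ignore edge directions.

**Definition 2.2.** A pattern with $a\ne b$ is *irreducible* if:

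1. no edge has both ends in $\{a,b\}$;
2. its *interior* $H-\{a,b\}$ is nonempty and connected;
3. for every interior vertex $v$, there is an $a$–$b$ path avoiding $v$.

Let $r(d)$ count the irreducible patterns with at most $d$ edges, up to isomorphism and exchange of the roots.

**Theorem 2.3 (Optimal number of features).** *For all $n$ and $d$ we have $m_{\rm edge}(n,d)\le r(d)$. For every $d$ there is $n_0(d)$ such that*

$$m_{\rm edge}(n,d)=r(d)\qquad\text{for all } n\ge n_0(d).$$

*Moreover, there are absolute constants $c_1,c_2>0$ such that, for large $d$ and $n\ge n_0(d)$,*

$$(c_1d/\ln^2d)^d\le m_{\rm node}(n,d)\le r(d)\le(c_2d/\ln^2d)^d.$$

*Proof idea.* Every pattern can be assembled from irreducible ones by network operations. For the lower bound we build graphs $X_w$ with one real parameter for each irreducible pattern. They contain two classes of node pairs, which some polynomial of degree at most $d$ separates whenever $w\ne0$. A network separates these classes only if one of its features already does.

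The graphs $X_w$ and $X_{-w}$ are isomorphic, and the isomorphism exchanges the two classes. The difference of a feature across the classes is therefore an odd function of $w$. With fewer features than parameters, the Borsuk–Ulam theorem makes all these differences vanish together. Appendices A–C contain the proof.

**Example: the bridge.** By Menger's theorem, an irreducible pattern has two internally disjoint $a$–$b$ paths, and its interior connects them. It therefore contains a subdivision of the *bridge*, whose edges are $au,av,uv,ub,vb$. Hence $r(4)=0$, which recovers the 4-edge expressiveness of PPGN++. The bridge has ten inequivalent orientations, so $r(5)=10$.

### 2.3 Generalizations and discussion

**Simple graphs of one size.** The experiments and expressiveness definitions of Puny et al. concern simple graphs. If $n$ is fixed, this domain is finite and counting features is uninformative. One feature can store all the $P_H$ as digits of a large integer, and an MLP can unpack them.

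**Simple graphs of all sizes.** The lower bound returns when one model must serve all sizes. Put $\widehat P_H=n^{-|V\setminus\{a,b\}|}P_H$. In a *size-independent model*, each feature is a fixed finite linear combination of the $\widehat P_H$, of any degree. The network has fixed weights and divides each matrix product by $n$. Let $r_{\rm s}(d)$ be the analogue of $r(d)$ for simple undirected patterns.

**Theorem 2.4.** *Exactly $r_{\rm s}(d)$ features are necessary and sufficient for size-independent models to approximate $\widehat P_H$ for every simple $H$ with at most $d$ edges, uniformly over all simple graphs.*

*Proof idea.* We use the weighted construction as the matrix of edge probabilities of a stochastic block model. See Appendix D.

There are three irreducible simple patterns with six edges. They arise from the bridge by subdividing its middle edge, subdividing an outer edge, or attaching a leaf to an interior vertex. Thus $r_{\rm s}(6)=4$. Four features replace the twelve listed by Puny et al. through degree six, and no size-independent model manages with three.

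## 3 The Role of the Task and the Graph Size

### 3.1 One feature for graph-level tasks

Fix $d\ge2$. Let $H$ range over unrooted patterns with between $1$ and $d$ edges and no isolated vertices, and put

$$f_c(X)=\sum_H c_H\,\|X\|^{d-|E(H)|}\,p_H(X),\qquad \Phi_c=\nabla f_c .$$

The function $f_c$ is invariant, positively homogeneous of degree $d$, and smooth away from $0$. So $\Phi_c$ is a feature, with $\Phi_c(0)=0$.

**Theorem 3.1.** *For almost every $c$, the following holds for all $n$ and all $X\in\mathbb R^{n^2}$. The multiset of the $n^2$ pairs $(X_{ij},\Phi_c(X)_{ij})$ determines the value at $X$ of every invariant polynomial of degree at most $d$. Consequently $m_{\rm graph}(n,d)\le1$ for every $d\le\infty$.*

*Proof idea.* If two inputs have the same multiset, then one is a singular point of a hypersurface $f_c(\pi X)=f_c(X)$, where $\pi$ permutes matrix entries. As in Bertini's theorem, for generic $c$ such a point lies on the hypersurfaces of all $c$. See Appendix E.

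If polynomial features are required, two suffice. Write $f_c=f^0+\|X\|f^1$, with $f^0$ and $f^1$ homogeneous polynomials of degrees $d$ and $d-1$, and apply the same proof to each.

One feature is necessary when $n\ge16$ and $d\ge6$. The $4\times4$ rook's graph and the Shrikhande graph, padded with isolated nodes, are a standard 3-WL-equivalent pair, and only the first contains $K_4$.

### 3.2 Node and edge tasks on graphs of a given size

The graphs behind Theorem 2.3 are very large. A more economical construction gives the correct dependence on $n$.

**Theorem 3.2.** *Fix $0<\varepsilon<1$. If $n$ is large and $(2+\varepsilon)\ln n/\ln\ln n\le d\le\infty$, then*

$$\frac n{40}\le m_{\rm node}(n,d)\le n+2,\qquad \frac{n^2}{200}\le m_{\rm edge}(n,d)\le n^2+2 .$$

*If $n$ is large and $d\le(2-\varepsilon)\ln n/\ln\ln n$, then $m_{\rm edge}(n,d)\le n^{2-\varepsilon}$.*

*Proof idea.* We make $\Theta(n)$ copies of each interior vertex of the bridge, so that its middle edge carries $\Theta(n^2)$ parameters. Small label graphs let a polynomial of low degree select any one parameter. Each feature imposes two equations in the edge task and $O(n)$ equations in the node task. The upper bounds combine Theorem 3.1 with a dimension count. See Appendix F.

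## 4 Related Work

**Counts as features.** Subgraph and homomorphism counts were used as GNN inputs by Bouritsas et al. (2023) and Barceló et al. (2021). Jin et al. (2024) show that supplying the homomorphism basis of a graph parameter can be strictly stronger than supplying the parameter. Liu and Kileel (2026) build equivariant models from minimal homogeneous generators. To our knowledge, the minimum over all choices of features has not been determined before.

**Homomorphism expressivity.** Neuen (2024) and Zhang et al. (2024) determine which patterns Weisfeiler–Leman (WL) models can count. These results identify when some additional feature is needed. Our gadgets are signed versions of those of Cai, Fürer and Immerman (1992), and the parity argument in Lemma C.2 follows the idea of Roberson's (2022) oddomorphisms. The new step is to make many gadgets share one hidden sign and to vary their weights continuously. Our generating set uses the classical series–parallel decomposition (Duffin, 1965), and Appendix B uses coherent algebras (Higman, 1987).

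**Dimension and degree of representations.** Wagstaff et al. (2022) use the Borsuk–Ulam theorem to bound the latent dimension of set networks. Dym and Gortler (2022) and Amir et al. (2023) obtain separating maps by generic dimension counting, a method we use in Appendix F. On graphs it gives $2n^2+1$ separating scalars, while Theorem 3.1 uses one matrix channel. On discrete inputs, one-dimensional hidden states already attain 1-WL (Amir et al., 2023; Bravo et al., 2024). Hordan et al. (2026) bound the degree needed to separate weighted graphs. Eitan et al. (2025) use derivatives to increase GNN expressiveness.

## 5 Conclusions

A generating set gives the best possible reduction of the polynomial features of PPGN++ for edge-level outputs, and its size is still superexponential in the degree. Graph-level outputs need only one feature.

Our bounds count channels. They do not address the cost of computing a feature or the stability of decoding it. The exact node-level optimum remains open, as does a size-independent version of Theorem 3.1.

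## A Proof of Theorem 2.3: Upper Bound and Counting

**The generating set.** Supply $P_H$ for one pattern in each of the $r(d)$ classes. Exchanging the roots transposes $P_H$. We show by induction on the number of edges that every $P_H$ of degree at most $d$ can be formed from these features and $X,I,J$, using scaling, transposition and the two products. Networks approximate such expressions on compact sets.

Isolated non-root vertices contribute factors of $n$, so we discard them. A pattern without edges gives $I$ or $J$.

Suppose $a=b$, and put $R_H=P_HJ$, so that $P_H=I\circ R_H$.

- If $H$ has an edge $(a,v)$, delete it and root the result $H'$ at $(a,v)$. Then $R_H=(X\circ P_{H'})J$. For an edge $(v,a)$, use $X^T$.
- If $a$ is isolated, delete $a$ and any edge $(u,v)$, and root the result $H'$ at $(u,v)$. Then $R_H=J(X\circ P_{H'})J$.

Now suppose $a\ne b$, and use the first case that applies.

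- If the roots lie in different components, then $P_H=R_{H_1}\circ R_{H_2}^T$ for node-valued patterns $H_1,H_2$ already treated.
- If an edge has both ends in $\{a,b\}$, remove the entrywise factor $X$, $X^T$, $(I\circ X)J$ or $J(I\circ X)$.
- If the interior is disconnected, then $P_H$ is an entrywise product over its components. Each factor has fewer edges.
- If an interior vertex $v$ separates $a$ from $b$, then $P_H=P_{H_1}P_{H_2}$, with roots $(a,v)$ and $(v,b)$. Each factor has fewer edges.
- Otherwise $H$ is irreducible.

This proves $m_{\rm edge}(n,d)\le r(d)$.

**Bounding $r(d)$.** An irreducible pattern with $k\le d+1$ vertices is connected. It is specified by an oriented spanning tree with two roots, for which there are at most $k8^k$ choices, and a multiset of at most $j=d-k+1$ further edges. The number of these multisets is

$$\binom{k^2+j}{j}\le\frac{(k^2+d)^j}{j!}\le e^d(1+k^2/d)^j .$$

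Let $d$ be large, and write $D=d/\ln^2d$ and $k=xd/\ln d$, so that $k^2/d=x^2D$. If $x\le1$, the last factor is at most $(2D)^d$. If $x\ge1$, it is at most

$$(2x^2)^dD^{d+1-k}\le(2x^2e^{-x/2})^dD^{d+1}.$$

Since $x^2e^{-x/2}$ is bounded, summing over $k$ gives $r(d)\le(c_2D)^d$.

The lower bounds will use the following supply of graphs.

**Lemma A.1.** *There is $c_0>0$ such that, for large $\delta$ and $k=\lceil\delta/\ln\delta\rceil$, at least $L(\delta)=(c_0\delta/\ln^2\delta)^\delta$ non-isomorphic simple graphs have $k$ vertices, $\delta$ edges and a Hamiltonian path.*

*Proof.* The number of labelled graphs containing a fixed Hamiltonian path is

$$\binom{\binom{k-1}2}{\delta-k+1}\ge\Big(\frac{\delta}{3\ln^2\delta}\Big)^{\delta-k}.$$

Divide by $k!$, and use $k!\le\delta^k\le\delta e^\delta$. ∎

## B Hidden Signs

We use the Borsuk–Ulam theorem in the following form: if $\ell<N$, every continuous odd map from the unit sphere of $\mathbb R^N$ to $\mathbb R^\ell$ has a zero.

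A linear space of matrices is *coherent* if it contains $I$ and $J$ and is closed under transposition and both products. If all input channels lie in a coherent space, then so does every channel of every network. Indeed, on the finitely many entries of a given input, an MLP agrees with a polynomial, and the diagonal can be treated separately by taking the entrywise product with $I$.

**Definition B.1.** A *hidden-sign family* is a continuous family of matrices $X_w$, $w\in\mathbb R^N$, on a finite node set $\Omega$, with the following data:

- a permutation group $\Gamma$ that fixes every $X_w$, and a surjective homomorphism $\chi:\Gamma\to\{\pm1\}$;
- distinct orbits $A$ and $B$ of $\Gamma$;
- vectors $\alpha$ and $\beta$, with entries $\pm1$ on $A$ and $B$ respectively and $0$ elsewhere, such that $g\alpha=\chi(g)\alpha$ and $g\beta=\chi(g)\beta$ for $g\in\Gamma$;
- a permutation $\tau$ of $\Omega$.

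These must satisfy four conditions.

- **(H1)** Pairs $(x,y)\in A\times B$ with the same value of $\alpha_x\beta_y$ lie in the same $\Gamma$-orbit.
- **(H2)** Every node outside $A\cup B$ is fixed by some $g$ with $\chi(g)=-1$.
- **(H3)** $X_w$ vanishes on $A\times B$ and $B\times A$.
- **(H4)** $\tau\cdot X_w=X_{-w}$, $\tau\alpha=\alpha$ and $\tau\beta=-\beta$.

The family is *mirrored* if some permutation fixes every $X_w$ and exchanges $\alpha$ with $\beta$. It is *visible in degree $d$* if, for each $w\ne0$, some equivariant polynomial $P$ of degree at most $d$ has $\alpha^TP(X_w)\beta\ne0$.

All these properties survive padding with isolated nodes. Let $\Gamma$ permute the new nodes freely, so that they form one more orbit. For patterns without isolated non-root vertices, padding does not change the entries of $P_H$ between old nodes.

**Lemma B.2.** *The space $\mathcal A$ of $\Gamma$-invariant matrices $M$ with $\alpha^TM\beta=\beta^TM\alpha=0$ is coherent. It consists of the invariant matrices that are constant on $A\times B$ and on $B\times A$.*

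*Proof.* The entries of $\alpha$ sum to zero, because some $g$ negates $\alpha$. By (H1), an invariant matrix has the form $s+t\alpha_x\beta_y$ on $A\times B$. It is constant there exactly when $\alpha^TM\beta=0$. This gives the second statement and all closure properties except the matrix product.

Let $M,M'\in\mathcal A$. The vector $v=M'\beta$ satisfies $gv=\chi(g)v$, so it vanishes outside $A\cup B$ by (H2). It vanishes on $A$ because $M'$ is constant on $A\times B$. Thus $M'\beta$ is supported on $B$. Likewise $\alpha^TM$ is supported on $A$, so $\alpha^TMM'\beta=0$. The other equation is symmetric. ∎

**Lemma B.3.** *A hidden-sign family visible in degree $d$ gives $m_{\rm edge}(|\Omega|,d)\ge N/2$. If it is mirrored, then $m_{\rm edge}(|\Omega|,d)\ge N$.*

*Proof.* By equivariance and (H4), the $2m$ functions

$$w\mapsto\alpha^T\Phi_l(X_w)\beta,\qquad w\mapsto\beta^T\Phi_l(X_w)\alpha$$

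are odd. In a mirrored family they coincide in pairs. If $m$ is below the stated bound, they have a common zero $w\ne0$.

At this $w$, each feature is $\Gamma$-invariant and hence lies in $\mathcal A$. So does $X_w$, by (H3), and therefore so does every network output. By visibility, some $P_H(X_w)$ of degree at most $d$ lies at positive distance from $\mathcal A$. ∎

For node tasks we move the sign onto four new nodes $C=\{\pm1\}^2$. Let $\xi,\eta,h$ be the vectors with entries $x_1,x_2,x_1x_2$ at $x\in C$ and zero on $\Omega$. Put

$$\widetilde X_w=X_w+\xi\alpha^T+\beta\eta^T .$$

**Lemma B.4.** *Suppose that $\Gamma$ has $\rho$ orbits on $\Omega$, each preserved by $\tau$, and that $\widetilde X_w$ is visible in degree $d$. Then $m_{\rm node}(|\Omega|+4,d+2)\ge N/(2\rho+10)$.*

*Proof.* Let $g\in\Gamma$ act on $C$ as multiplication by $\chi(g)$, and let $\tau$ negate $x_2$. Then $\Gamma$ fixes $\widetilde X_w$, and $\tau\cdot\widetilde X_w=\widetilde X_{-w}$.

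By (H2), the vectors transforming by $\chi$ have the orthogonal basis $\alpha,\xi,\beta,\eta$. The invariant vectors have an orthogonal basis consisting of $h$ and the indicators $\mathbf 1_O$, where $O$ is $C$ or an orbit in $\Omega$. Every invariant matrix preserves both spaces.

Let $\widetilde{\mathcal A}$ consist of the invariant matrices with $u^TMv=v^TMu=0$ whenever

$$(u,v)\in\{\alpha,\xi\}\times\{\beta,\eta\}\quad\text{or}\quad(u,v)=(\mathbf 1_O,h).$$

These $2\rho+10$ equations say that $M$ and $M^T$ preserve both $\operatorname{span}(\beta,\eta)$ and $\operatorname{span}(h)$. Hence $\widetilde{\mathcal A}$ is closed under transposition and matrix products. It contains $I$, $J$ and $\widetilde X_w$.

Each equation involves just one block. Up to transposition, the allowed blocks are:

| Block | Allowed matrices |
|---|---|
| $\Omega\times\Omega$ | $\mathcal A$ |
| $C\times A$ | span of the constants and $\xi\alpha^T$ |
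| $C\times B$ | span of the constants and $\eta\beta^T$ |
| $C\times O$, for any other orbit $O\subseteq\Omega$ | constants |
| $C\times C$ | span of the constants, $\xi\xi^T$, $\eta\eta^T$ and $hh^T$ |

Each is closed under entrywise products. So $\widetilde{\mathcal A}$ is coherent, and its members have constant diagonal on $C$.

In every defining equation, $\tau$ fixes $u$ and negates $v$. If $(2\rho+10)m<N$, Borsuk–Ulam gives $w\ne0$ at which all features, and hence all outputs, lie in $\widetilde{\mathcal A}$. Choose $P$ by visibility. For $x\in C$,

$$\big(\widetilde X_wP(\widetilde X_w)\widetilde X_w\big)_{xx}=h_x\,\alpha^TP(\widetilde X_w)\beta .$$

This node-valued polynomial has degree at most $d+2$ and is not constant on $C$, so it cannot be approximated. ∎

## C Proof of Theorem 2.3: Lower Bounds

**The construction.** Take a finite list of irreducible patterns, called *gadgets*. Draw them with common roots $a,b$ and disjoint edge sets. They may share interior vertices. Mark one edge in each gadget.

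Every edge $e$ has a tail half $e^-$ and a head half $e^+$. For a sign vector $x$ indexed by all half-edges at a vertex $v$, let $\pi_K(x)$ be the product of the entries that belong to gadget $K$. Define

$$\Omega_v=\begin{cases}\{x:\pi_K(x)=1\text{ for all }K\}&\text{if }v\notin\{a,b\},\\ \{x:\pi_K(x)\text{ is the same for all }K\}&\text{if }v\in\{a,b\}.\end{cases}$$

The node set $\Omega$ is the disjoint union of the $\Omega_v$. Put $A=\Omega_a$ and $B=\Omega_b$, and let $\alpha$ and $\beta$ record the common value of $\pi_K$.

For $e=(u,v)$, let $M_e$ have entry $x_{e^-}y_{e^+}$ at $(x,y)\in\Omega_u\times\Omega_v$ and zero elsewhere. Put $X(t)=\sum_et_eM_e$. To obtain $X_w$, give each marked edge a coordinate of $w$ as its weight, and give all other edges weight $1$.

A *flip* is a set of half-edges with two properties. At each interior vertex, it contains an even number of half-edges from every gadget. At each root, the number it contains from a gadget has the same parity for all gadgets.

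Negating the coordinates in a flip permutes each $\Omega_v$. This permutation negates $M_e$ if the flip contains exactly one half of $e$, and fixes $M_e$ otherwise. It negates $\alpha$ or $\beta$ exactly when the parity at the corresponding root is odd.

**Lemma C.1.** *The matrices $X_w$ form a hidden-sign family in which $\tau$ is a flip.*

*Proof.* Let $\Gamma$ be the group of flips made of whole edges. It fixes every $M_e$. By the handshake lemma, the parities of such a flip at $a$ and $b$ agree, and they define $\chi$.

For (H1), take $(x,y),(x',y')\in A\times B$ with $\alpha_x\beta_y=\alpha_{x'}\beta_{y'}$. In each gadget, select the edges at $a$ where $x,x'$ differ and the edges at $b$ where $y,y'$ differ. Their total number is even, and their other ends lie in the connected interior. Pair these ends by interior paths and add the paths modulo $2$. The resulting element of $\Gamma$ maps $(x,y)$ to $(x',y')$. This also shows that $A$ and $B$ are orbits.

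For (H2), choose in each gadget an $a$–$b$ path avoiding a given interior vertex $v$. Their union fixes $\Omega_v$ pointwise and has $\chi=-1$. Condition (H3) holds because no edge joins the roots.

For (H4), choose in each gadget a path from $b$ to the tail of its marked edge, and add that tail half modulo $2$. The union is a flip $\tau$ that is even at $a$, is odd at $b$, and negates exactly the marked edges. ∎

Now let $H_1,\dots,H_N$ be irreducible patterns, no two isomorphic even after exchanging roots. Use $2N$ gadgets: each $H_i$ and a copy $H_i^*$ with the names $a$ and $b$ exchanged. Mark corresponding edges in these two gadgets and give both weight $w_i$. Exchanging every gadget with its copy, and $A$ with $B$, shows that the family is mirrored.

**Lemma C.2.** *Let $Y$ be a matrix on a set $\Omega'\supseteq\Omega$, and suppose every flip extends to a permutation of $\Omega'$ that fixes $Y$. Let $w\ne0$, and let $F=H_i$ have the fewest edges among the patterns with $w_i\ne0$. Then $\alpha^TP_F(X_w+Y)\beta\ne0$.*

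*Proof.* The polynomial $\lambda(t,\theta)=\alpha^TP_F(X(t)+\theta Y)\beta$ is homogeneous of degree $|E(F)|$.

Suppose two distinct edges of one gadget meet at a vertex. One half of each, taken at that vertex, forms a flip fixing $\alpha$ and $\beta$. So their exponents have the same parity in every monomial of $\lambda$. Gadgets are connected, so this parity is constant on each gadget.

The flip $\tau$ negates $\lambda$. Every monomial is therefore divisible by $t^K=\prod_{e\in E(K)}t_e$ for some gadget $K$. If the monomial is nonzero at the weights of $X_w$, then $|E(K)|\ge|E(F)|$ by the choice of $F$. By degree, the monomial equals $t^K$.

The coefficient of $t^K$ is a sum over root-preserving homomorphisms $\varphi:F\to K$ that are bijective on edges. Each summand factors over the vertices $u$ of $F$. Let $S_u$ be the image of the half-edges at $u$. These sets are nonempty and disjoint. The factor at $u$ is

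$$\sum_{x\in\Omega_{\varphi(u)}}\ \prod_{s\in S_u}x_s,$$

with an extra factor $\pi_K(x)$ inside the sum if $u$ is a root.

This is a character sum over the group $\Omega_{\varphi(u)}$. On the coordinates of $K$, that group projects onto all sign vectors at a root, and onto those with product $1$ at an interior vertex. So the factor vanishes unless $S_u$ contains every half-edge of $K$ at $\varphi(u)$. If this holds for all $u$, then $\varphi$ is an isomorphism. Conversely, every factor of an isomorphism is positive.

Only $K=H_i$, and possibly $K=H_i^*$, can contribute. The value is therefore a positive multiple of $w_i$. ∎

**Edge tasks.** Take one pattern from each of the $r(d)$ classes. Lemma C.2 with $Y=0$ gives visibility in degree $d$. Lemma B.3 and padding give $m_{\rm edge}(n,d)\ge r(d)$ for all $n\ge|\Omega|$.

**Node tasks.** Take the graphs of Lemma A.1 with $\delta=d-6$, all on the same $k$ vertices. In each, join both roots to both ends of a Hamiltonian path and orient the edges arbitrarily. The resulting patterns are irreducible, are pairwise inequivalent, and have $d-2$ edges.

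Deleting one vertex leaves each pattern connected, so any two edges at a vertex lie on a cycle. These cycles belong to $\Gamma$, which is therefore transitive on each $\Omega_v$. After padding there are at most $k+3$ orbits, all preserved by $\tau$.

Lemma C.2 applies to $Y=\xi\alpha^T+\beta\eta^T$: extend a flip to $C$ by negating $x_1$ when it negates $\alpha$, and $x_2$ when it negates $\beta$. Lemma B.4 now gives, for large $n$,

$$m_{\rm node}(n,d)\ge\frac{L(d-6)}{2k+16}\ge(c_1d/\ln^2d)^d .\qquad∎$$

## D Proof of Theorem 2.4

**Upper bound.** For simple patterns, each matrix product in Appendix A sums over exactly one vertex. The same identities therefore hold for the $\widehat P_H$, with products divided by $n$. All entries lie in $[0,1]$, so the MLP approximations are uniform in $n$.

**Choosing the edge probabilities.** Apply Appendix C to the $N=r_{\rm s}(d)$ simple patterns, oriented arbitrarily, with $M_e+M_e^T$ in place of $M_e$. Both lemmas hold with the same proofs, using undirected homomorphisms.

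Let $Y$ be $0$ on $A\times B$ and $B\times A$, and $1/2$ elsewhere. For small $\kappa>0$, the matrix $W_w=Y+\kappa X_w$ has entries in $[0,1]$ whenever $\|w\|=1$. The $W_w$ form a mirrored hidden-sign family. It is visible in degree $d$, by Lemma C.2 applied to $Y/\kappa$.

On a simple graph $G$, pattern loops give zero and parallel edges can be merged. Off the diagonal, each feature can thus be written as

$$\Phi_l(G)=\Phi_l^0(G)+G\circ\Phi_l^1(G),$$

where $\Phi_l^0$ and $\Phi_l^1$ are combinations of $\widehat P_H$ for simple $H$ with distinct non-adjacent roots. Its diagonal is a combination of $\widehat P_H$ for simple $H$ with $a=b$.

Suppose $m<N$. As in Lemma B.3, there is a unit vector $w$ such that $W=W_w$ has $\Phi_l^0(W)\in\mathcal A$ for all $l$. Fix the pattern $F$ given by Lemma C.2. Then $\widehat P_F(W)$ is not constant on $A\times B$.

**Sampling.** Let $G$ have $q$ nodes of each type $x\in\Omega$. Join distinct nodes of types $x,y$ independently with probability $W_{xy}$. As $q\to\infty$, the following hold with probability tending to one, uniformly over nodes $i,j$ of types $x,y$.

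1. For $F$ and each of the finitely many simple patterns above, $\widehat P_H(G)_{ij}=\widehat P_H(W)_{xy}+o(1)$. Here $i\ne j$ if the roots are distinct, and $i=j$ otherwise.
2. For $i\ne j$, each type $z$ and each $s,s'\in\{0,1\}$, the fraction of nodes $k$ of type $z$ with $(G_{ik},G_{kj})=(s,s')$ is within $o(1)$ of its expectation.

For the first statement, all but an $O(1/n)$ fraction of the maps from $H$ are injective, so the expectation is correct up to $O(1/n)$. Changing one edge changes the value by $O(1/n)$ if the edge meets $\{i,j\}$, and by $O(1/n^2)$ otherwise. The bounded differences inequality gives deviation probability $2e^{-\Omega(\gamma^2n)}$ at distance $\gamma$. The same bound holds for the second statement, and a union bound proves both. Fix a sequence of graphs with these properties.

**Propagation.** Call a channel $Z$ *tame* if there are $M^0,M^1\in\mathcal A$ and a $\Gamma$-invariant vector $\mu$ such that, uniformly along this sequence,

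$$Z_{ij}=M^{G_{ij}}_{xy}+o(1)\quad(i\ne j),\qquad Z_{ii}=\mu_x+o(1).$$

The adjacency matrix is tame. For a feature, take $M^0=\Phi_l^0(W)$, and obtain $M^1$ from $\Phi_l^0(W)+\Phi_l^1(W)$ by zeroing the blocks $A\times B$ and $B\times A$. This is allowed because $G$ has no edges there.

Entrywise MLPs and transposition preserve tameness. For tame $Z$ and $Z'$, put $\overline M=W\circ M^1+(J-W)\circ M^0$, and define $\overline M'$ likewise. By the second statement, $ZZ'/n$ converges off the diagonal to $\overline M\,\overline M'/|\Omega|\in\mathcal A$. Its diagonal converges to the invariant vector

$$x\mapsto\frac1{|\Omega|}\sum_z\Big(W_{xz}M^1_{xz}M'^1_{zx}+(1-W_{xz})M^0_{xz}M'^0_{zx}\Big).$$

Every network output is therefore tame, and so is asymptotically constant on pairs whose types lie in $A\times B$. Its worst-case error for $\widehat P_F$ is at least half the difference between the two values of $\widehat P_F(W)$ on $A\times B$. This positive number does not depend on the network. ∎

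## E Proof of Theorem 3.1

Fix $n$ and a permutation $\pi$ of the $n^2$ matrix entries. Since $\pi$ preserves the norm,

$$g_c(X):=f_c(\pi X)-f_c(X)=\sum_Hc_H\|X\|^{d-|E(H)|}\big(p_H(\pi X)-p_H(X)\big).$$

Let $U$ be the open set on which some difference $p_H(\pi X)-p_H(X)$ is nonzero. Note that $0\notin U$. For $X\in U$, the smooth function $(c,X)\mapsto g_c(X)$ has nonzero derivative in $c$.

The parametric form of Sard's theorem states that a regular value of a smooth family is a regular value of almost every member. So, for almost every $c$, no $X\in U$ has both $g_c(X)=0$ and $\nabla g_c(X)=0$. There are countably many pairs $(n,\pi)$, so almost every $c$ works for all of them.

Suppose $X$ and $X'$ give the same multiset. Then some $\pi$ satisfies $X'=\pi X$ and $\Phi_c(X')=\pi\Phi_c(X)$. Hence

$$\nabla g_c(X)=\pi^{-1}\Phi_c(\pi X)-\Phi_c(X)=0 .$$

Euler's identity for homogeneous functions gives $d\,g_c(X)=\langle X,\nabla g_c(X)\rangle=0$. Thus $X\notin U$, which means that $p_H(X')=p_H(X)$ for all $H$ in the sum.

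The next lemma turns this into approximation. For $d=\infty$, use degree $\max(2,n!)$, in which the invariant ring is generated by Noether's bound. ∎

**Lemma E.1.** *Let $\zeta_{ij}$ be the vector of input channels at $(i,j)$, and let $\mathcal Z$ be the multiset of all $\zeta_{ij}$. Networks approximate, on compact sets, every continuous target whose value is determined by:*

- *$\mathcal Z$, at graph level;*
- *$\mathcal Z$ and the multiset of the $\zeta_{ij}$ in row $i$, at node $i$;*
- *$\mathcal Z$ and $\zeta_{ij}$, at the pair $(i,j)$.*

*Proof.* For a polynomial $Q$, networks approximate $Q(\zeta_{ij})$, its row sums and its total sum, the last two through products with $J$. They also approximate polynomials in these quantities. Sums of polynomials separate finite multisets. At each level, apply the Stone–Weierstrass theorem on the quotient that identifies points with the same listed data. ∎

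## F Proof of Theorem 3.2

**Lower bounds.** Put $t=\lfloor\sqrt n/3\rfloor$ and $\delta=\lceil(1+\varepsilon/4)\ln t/\ln\ln t\rceil$. For large $n$ we have $L(\delta)\ge t$. Lemma A.1 gives non-isomorphic connected graphs $Y_1,\dots,Y_t$, each with $\delta$ edges and $k=o(\delta)$ nodes. Orient their edges arbitrarily, and choose a node $y_s$ in each $Y_s$.

Run the construction of Appendix C with the bridge as the only gadget. Orient its edges as $au,av,uv,ub,vb$, and mark $uv$. Each of the four sets $\Omega_a,\Omega_b,\Omega_u,\Omega_v$ is an orbit of size four. Modify the graph as follows.

1. Replace $\Omega_u$ and $\Omega_v$ by copies $\Omega_{u,i}$ and $\Omega_{v,j}$, for $i,j\in[t]^2$. Join each copy to $A$ and $B$ as before.
2. Put $w_{ij}M_{uv}$ on the block $\Omega_{u,i}\times\Omega_{v,j}$.
3. Add the graphs $Y_s$, with edge weights $1$. For each node $x$ of a copy indexed by $(s,s')$, add the edges $(x,y_s)$ and $(y_{s'},x)$ with weight $1$.
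4. Put $1$, $2$ and $3$ on the diagonal at the copies of $\Omega_u$, the copies of $\Omega_v$ and the $Y_s$, respectively.

Let $\Gamma$ and $\tau$ act on all copies simultaneously and fix the nodes of the $Y_s$. Conditions (H1)–(H4) are inherited from Lemma C.1, now with $N=t^4$. There are $8+8t^2+tk\le n-4$ nodes. After padding there are $\rho\le2t^2+tk+3$ orbits, each preserved by $\tau$.

We next prove visibility. For $\ell\in\{1,2,3\}$, the indicator $D_\ell(x)$ of $X_{xx}=\ell$ is a cubic polynomial in $X_{xx}\in\{0,1,2,3\}$. Define

$$q_s(x)=\frac1{|\operatorname{Aut}Y_s|}\sum_{\varphi}\ \prod_{z\in V(Y_s)}D_3(\varphi(z))\prod_{(z,z')\in E(Y_s)}X_{\varphi(z)\varphi(z')},$$

where $\varphi$ runs over the injective maps from $V(Y_s)$ whose image contains $x$. The $Y_s$ are connected, are non-isomorphic, and have equal numbers of nodes and of edges. So $q_s$, of degree $\delta+3k$, is the indicator of $Y_s$.

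The indicator of $\Omega_{u,(s,s')}$ is therefore $D_1\circ(Xq_s)\circ(X^Tq_{s'})$, of degree $2\delta+6k+5$. Using $D_2$ gives the indicators of the copies of $\Omega_v$. Hence, on our family,

$$P(X)_{xy}=\sum_{z\in\Omega_{u,i}}\ \sum_{z'\in\Omega_{v,j}}X_{xz}X_{xz'}X_{zz'}X_{zy}X_{z'y}$$

agrees with an equivariant polynomial of degree at most $4\delta+12k+15$.

For $x\in A$ and $y\in B$, every summand equals $w_{ij}\alpha_x\beta_y$, because the coordinates of $z$, and those of $z'$, have product $1$. Choosing $w_{ij}\ne0$ proves visibility. The calculation is unchanged for $\widetilde X_w$.

Since $4\delta+12k+17=(2+\varepsilon/2+o(1))\ln n/\ln\ln n$, Lemmas B.3 and B.4 give, for large $n$,

$$m_{\rm edge}(n,d)\ge\frac{t^4}2\ge\frac{n^2}{200},\qquad m_{\rm node}(n,d)\ge\frac{t^4}{4t^2+2tk+16}\ge\frac n{40}.$$

**Upper bounds.** Use one feature from Theorem 3.1, of degree high enough that $\mathcal Z$ determines $X$ up to isomorphism. By Lemma E.1, it remains to separate the orbits of $\operatorname{Aut}X$ on pairs, or on nodes, within each $X$.

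Let $\mathcal P$ be the space of equivariant polynomials of degree at most $n!$, and let $\Gamma=\operatorname{Aut}X$. Evaluation at $X$ maps $\mathcal P$ onto the $\Gamma$-invariant matrices. To see this, take a polynomial $Q$ of degree less than $n!$ that is $1$ at $X$ and $0$ on the rest of its orbit. For any $\Gamma$-invariant $M$, the map

$$Z\mapsto\frac1{|\Gamma|}\sum_{g\in S_n}Q(g^{-1}\cdot Z)\,(g\cdot M)$$

lies in $\mathcal P$ and sends $X$ to $M$.

Fix a subgroup $\Gamma$ with $\rho$ orbits on nodes. The matrices with automorphism group exactly $\Gamma$ form a semialgebraic set of dimension at most $\rho n$. Fix also $\ell$ independent linear equations on $\Gamma$-invariant matrices. The tuples $(X,\Psi_1,\dots,\Psi_m)$, with $\Psi_s\in\mathcal P$ and every $\Psi_s(X)$ satisfying these equations, form a set of dimension at most

$$\rho n+m\dim\mathcal P-m\ell .$$

If $m\ell>\rho n$, its projection to $\mathcal P^m$ has measure zero. We apply this in two ways.

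- **Pairs.** Agreement on two pairs in different orbits is one nontrivial equation. So $m=n^2+1$ generic features never all agree on such pairs.
- **Nodes.** Suppose nodes $i,i'$ in different orbits have the same row multiset. Then some permutation $\pi$ satisfies $\Psi_s(X)_{ij}=\Psi_s(X)_{i'\pi(j)}$ for all $s$ and $j$. Keep one $j$ from each node orbit. The pairs $(i,j)$ lie in distinct orbits, none of which contains a pair starting at $i'$. These $\rho$ equations are independent, so $m=n+1$ generic features exclude this event.

There are finitely many choices of $\Gamma$, positions and $\pi$, so a generic choice of features works for all inputs. Adding the first feature gives $n^2+2$ and $n+2$.

**Below the threshold.** For $d=\lfloor(2-\varepsilon)\ln n/\ln\ln n\rfloor$ and large $n$, Theorem 2.3 gives

$$m_{\rm edge}(n,d)\le r(d)\le d^d\le(\ln n)^d\le n^{2-\varepsilon}.$$

Smaller degrees follow by monotonicity. ∎
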